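# Self-Repairing General Game Descriptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimal repair turns a faulty description in the Game Description Language (GDL) into a nearest well-formed one, but the result may be a different game. We ask whether a game can be written so that this cannot happen. We consider ground descriptions in restricted form, unit costs, and damage confined to the legal and next rules. New base propositions and a stronger terminal condition may be added beforehand. We show that, for every $t$, every well-formed game has a description such that, after any damage that $t$ changes can undo, every minimal repair of well-formedness gives back that game. The next rules need not be repeated. It suffices to write each legal rule $2t+1$ times and to add rules of size $(N+tv)^{1+o(1)}$. Here $v$ counts base propositions and moves, and $N$ is $v$ plus the size of the legal and next rules. Some games need size $\Omega(tv)$. Without such preparation, recovering a game can take exponentially many temporal requirements.

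## 1 Introduction

GDL describes a game by a logic program. A description is usable when it is *well-formed*: the players can always move, every play ends, and each player wins some play (Genesereth and Thielscher 2014). He et al. (2025) introduced *minimal repair*, which edits the legal and next rules of a description as cheaply as possible until it meets given requirements, such as well-formedness.

A repaired game need not be the intended one. He et al. delete one rule from Tic-Tac-Toe, and the minimal well-formed repair that they find is a game with simultaneous moves. They then add temporal requirements by hand. After two rounds, all minimal repairs are Tic-Tac-Toe again.

This paper asks whether those rounds can be avoided. *Can every game be written so that minimal repair recovers it from well-formedness alone?* We call a description *$t$-self-repairing* if this works after any damage to its legal and next rules that $t$ changes can undo. The description may use new base propositions and a stronger terminal condition, but it must have the same plays and outcomes as the original.

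We work with ground descriptions in restricted form and with unit costs. Let $v$ be the number of base propositions and moves, and let $N$ be $v$ plus the size of the legal and next rules. Our results are as follows.

- Adding requirements does not scale. Even with one player, exponentially many formulas may be needed before any minimal repair is the intended game (Theorem 1).
- Every well-formed game has a $t$-self-repairing description. A construction by repetition adds size $O(tN)$ (Theorem 4).
- Our main result is that only the legal rules need repeating. The remaining overhead is $(N+tv)^{1+o(1)}$ (Theorem 5). Some games need size $\Omega(tv)$ (Theorem 2).
- For games with $m$ base propositions and $t,m\ge2$, the worst-case number of new base propositions needed is $\Theta(\log\min(t,m))$ if size is unrestricted. At polynomial size, $\Omega(m/\log m)$ can be necessary (Theorems 3 and 6).

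**Related work.** He et al. (2025) study the existence and complexity of repairs, and treat recovery of the original game through their case study. We know of no earlier guarantee of recovery for GDL. In program repair, a patch that passes the checks but misses the intention is said to overfit (Smith et al. 2015). Jakubowski, Saw and Venkatesan (2009) use redundancy to let programs undo tampering at run time.

Theorem 1 is a teaching-dimension argument (Goldman and Kearns 1995), of the kind that Jha and Seshia (2017) apply to synthesis loops. Theorem 4 checks the completion of Clark (1978) during play. Theorem 6 uses the weight checks of Berger (1961) and Bose and Lin (1985).

Theorem 5 uses fault-tolerant computation. Spielman (1996) ran hypercube programs on products of two Reed–Solomon codes. Anshu et al. (2026) tolerate an almost linear number of adversarial faults by using more factors and decoding one direction at a time. Lemma 3 is a variant of their result, and its method is not new. We prove it in the form we need. Our contribution is to turn such a circuit into a guarantee about repair, without adding any step to the game.

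**Outline.** Section 2 recalls GDL and repair. Section 3 defines recovery and proves the lower bounds. Section 4 gives the constructions, Section 5 returns to Tic-Tac-Toe, and Section 6 concludes. Two proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Game Description Language

We follow He et al. (2025). A *game description* (GD) is a ground stratified program $G=G_L\cup G_N\cup G_E\cup G_R$, always in *restricted form*:

- $G_L$ contains the rules with heads $legal(p,a)$. Their bodies consist of literals $true(f)$ and $not\ true(f)$.
- $G_N$ contains the rules with heads $next(f)$. Their bodies may also contain $does(p,a)$ and $not\ does(p,a)$.
- $G_E$ contains empty rules, which a repair may fill.
- $G_R$ is the *fixed part*. It defines the players, the base propositions $\beta$, the move domain $\gamma$, the initial state, $terminal$ and $goal$. It may use auxiliary atoms, but not $legal$ or $does$.

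Rules carry identifiers, so a rule can occur several times. The *size* $\|P\|$ of a program is the number of heads and body literals in its non-empty rules. We put
$$v=|\beta|+|\gamma|,\qquad N=\|G_L\|+\|G_N\|+v.$$

A state is a set $S\subseteq\beta$, and we also call base propositions *fluents*. A joint action $A$ gives each player a move. The successor $u(A,S)$ consists of those $f$ for which some rule with head $next(f)$ fires. A *valid sequence* starts in the initial state and takes legal joint actions in non-terminal states. It is *terminating* if it ends in a terminal state.

A GD is *well-formed* if:

1. every player has a legal move in every reachable non-terminal state;
2. no valid sequence is infinite; and
3. each player has goal value 100 at the end of some terminating sequence.

It is *$n$-well-formed* if, in addition, no valid sequence has more than $n$ steps.

### 2.2 Temporal Requirements and Repairs

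Formulas of the Game Temporal Logic (GTL) combine atoms about the current state by Boolean connectives and a next-step operator. They cannot mention $does$. A valid sequence is *$j$-max* if it has $j$ steps, or has fewer and cannot be continued. A GD satisfies a formula of temporal depth $j$ if the formula holds on all its $j$-max sequences. We need only that truth on a sequence is determined by its states, by $G_L$ and by $G_R$.

A *change* adds a body literal to a legal or next rule, deletes one, or replaces a head. Replacing a head can also delete a rule or fill an empty one. A *repair* is a set of changes that preserves restricted form. Each change has a positive integer cost, which is 1 unless stated otherwise.

Given sets $\Phi^+$ and $\Phi^-$ of formulas, a *solution* is a repair whose result satisfies every formula of $\Phi^+$ and none of $\Phi^-$. A solution is *minimal* if it has least total cost. He et al. express $n$-well-formedness by such a pair.

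## 3 The Game Recovery Problem

### 3.1 Problem Definition

Throughout, $G$ is a well-formed GD for the intended game, and $t\ge1$. We identify GDs that differ only in their number of empty rules.

**Definition 1.** Let $H$ have the players and move domain of $G$, and base propositions that include $\beta$. Then $H$ *implements* $G$ if the same sequences of joint actions are valid in both, and each of them leads to states $X$ of $H$ and $S$ of $G$ such that:

- $X\cap\beta=S$;
- $X$ is terminal iff $S$ is;
- $X$ and $S$ have the same goal values.

**Definition 2.** A *$t$-corruption* of $H$ is a GD that some repair with at most $t$ changes turns into $H$. An implementation $H$ of $G$ is *$t$-self-repairing* if the following holds whenever $G$ is $n$-well-formed: every minimal repair that makes a $t$-corruption of $H$ $n$-well-formed yields an implementation of $G$.

A corruption that is already $n$-well-formed has only the empty repair as a minimal one. It must therefore implement $G$ itself. Theorems 2 and 3 rest on this observation.

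Our constructions have a stronger property.

**Definition 3.** An *$s$-variant* of $H$ results from removing at most $s$ legal or next rules and inserting at most $s$ others. An implementation $H$ of $G$ is *$s$-rigid* if every well-formed $s$-variant of $H$ implements $G$.

**Lemma 1.** *Every $2t$-rigid implementation is $t$-self-repairing.*

*Proof.* Undoing the corruption is a solution, so a minimal solution has at most $t$ changes. Each change touches one rule. The result is therefore a well-formed $2t$-variant. ∎

The same proof works for every cost function under which undoing the damage costs at most $t$.

### 3.2 Lower Bounds

We first consider leaving the description as it is and adding requirements that the intended game meets.

**Theorem 1.** *For $1\le k<m$ there are a well-formed one-player GD $G$ of size $O(m)$ and a $(k+3)$-corruption $G'$ of it with the following property. If $G$ meets $(\Phi^+,\Phi^-)$ and $|\Phi^-|<\binom mk$, then no minimal solution for $G'$ yields an implementation of $G$. This holds for every cost function that charges 1 for adding a literal.*

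*Proof.* The fluents are $x_1,\dots,x_m$, $win$, and a clock $c_0,\dots,c_{k+1}$. The initial state is $\{c_0\}$. The clock advances at each step, the game ends at $c_{k+1}$, and the player $p$ wins iff $win$ holds.

When $c_k$ is false, the legal moves are $a_1,\dots,a_m$ and $all$. Move $a_i$ sets $x_i$, move $all$ sets every $x_i$, and the $x_i$ persist. When $c_k$ is true, the legal moves are $l$ and $r$. The states reachable in $k$ steps are thus
$$P_U=\{c_k\}\cup\{x_i: i\in U\},\qquad 1\le|U|\le k\ \text{ or }\ U=[m].$$
The rules of $G$ for $win$ are
$$next(win)\leftarrow does(p,r),\ not\ true(x_i)\qquad(1\le i\le k+1).$$
So $r$ wins in every $P_U$ except $P_{[m]}$.

The GD $G'$ instead has $k$ copies of $next(win)\leftarrow does(p,r)$, and an empty rule. Adding $k$ literals and one rule with two body literals restores $G$.

*No repair with at most $k$ changes implements $G$.* In an implementation, $r$ does not win in $P_{[m]}$. So each of the $k$ copies receives exactly one change, and no other rule is touched. Every remaining rule for $win$ is then a copy with one extra literal, which is false when $r$ is played in $P_{[m]}$.

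Choose a $k$-set $U$ containing each $i$ for which $not\ true(x_i)$ is such a literal. The other extra literals mention no $x_i$. Hence all extra literals are false when $r$ is played in $P_U$, and $P_U$ has no winning successor.

*Some solution has cost $k$.* For a $k$-set $U$, let $G_U$ result from adding the literals $not\ true(x_i)$, $i\in U$, one to each copy. Its only reachable difference from $G$ is that, in $P_U$, move $r$ has the effect of $l$. So every $j$-max sequence of states of $G_U$ is one of $G$. Hence $G_U$ satisfies $\Phi^+$.

For each formula in $\Phi^-$, fix a sequence of $G$ that falsifies it. That sequence is missing from $G_U$ only if it ends by winning from $P_U$, which holds for at most one $U$. As $|\Phi^-|<\binom mk$, some $G_U$ keeps all these sequences and is a solution. ∎

For $k=\lfloor m/2\rfloor$, the bound is exponential in $\|G\|$. The theorem covers the editing cost used by He et al.

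We next bound the size of self-repairing descriptions. Moves and fluents each contribute.

**Theorem 2.** *For $m\ge2$ there are two well-formed one-player GDs of size $O(m)$ such that, in every $t$-self-repairing implementation of either, the legal and next rules have size $\Omega(tm)$. The first has one fluent. The second has two moves and two legal rules.*

*Proof.* In the first game, $m$ moves are always legal. Each sets the initially false fluent $done$, which ends and wins the game. Suppose an implementation has at most $t$ legal rules for some move. Add $true(done)$ to each of them that lacks it. This $t$-corruption is 1-well-formed, but the move is no longer legal at the start. So each move needs more than $t$ rules.

In the second game, a token starts at $x_0$. Move $go$ takes it from $x_i$ to $x_{i+1}$, and move $stop$ takes it to $x_{m+1}$. Both moves are always legal. The game ends, and is won, at $x_{m+1}$.

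Let $H$ be a $t$-self-repairing implementation, and let $x_i$ occur $o_i$ times in its legal and next rules. For $1\le i<j\le m$, exchange $x_i$ and $x_j$ in these rules to get $H'$. At most $2(o_i+o_j)$ changes undo this.

The exchange fixes the initial state and all reachable terminal states of $H$, since they contain neither fluent. By induction, every valid sequence of $H'$ is the image, under the exchange, of a valid sequence of $H$. If it ends in a non-terminal state, so does its preimage, and both moves are legal. Also, playing $stop$ at once wins. So $H'$ is $(m+1)$-well-formed.

But $H'$ does not implement $G$, because playing $go$ $i$ times is either invalid or reaches $x_j$. Hence $2(o_i+o_j)>t$. All but one of $o_1,\dots,o_m$ therefore exceed $t/4$. ∎

New fluents cannot be avoided in general.

**Theorem 3.** *Let $m\ge2$.*

*(a) For some well-formed GD with $m$ fluents, every $t$-self-repairing implementation has at least $\log_2\min(t+1,m)$ new fluents.*

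*(b) For some well-formed GD of size $O(m)$ with $m+1$ fluents, every 1-self-repairing implementation $H$ has $\Omega(m/\log\|H\|)$ new fluents.*

*Proof.* (a) One player starts in the empty state. Move $a_i$, for $1\le i\le m$, leads to the terminal winning state $\{x_1,\dots,x_i\}$. With fewer new fluents than stated, some $a_i$ and $a_j$ with $i<j\le\min(t+1,m)$ set the same new fluents.

Insert $next(x_h)\leftarrow does(p,a_i)$ for $i<h\le j$. Now $a_i$ has exactly the effect of $a_j$. This is a 1-well-formed $t$-corruption that does not implement the game.

(b) Each of $m$ players chooses a bit. The game stores these bits in $x_1,\dots,x_m$, sets $done$, and ends with everybody winning. In $H$, each new fluent after this step is a DNF in the chosen bits, with at most $\|H\|$ terms.

Let $y$ and $y'$ differ only in bit $i$, with $y_i=0$. Suppose they set the same new fluents. One inserted rule, which derives $next(x_i)$ exactly under the joint action $y$, then gives $y$ the effect of $y'$. This is a 1-well-formed 1-corruption that does not implement the game.

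So every bit flip changes some new fluent. The *average sensitivity* of a function is the expected number of bit flips that change its value on a uniform input. Those of the new fluents sum to at least $m$. A DNF with at most $Z\ge2$ terms has average sensitivity $O(\log Z)$ (Boppana 1997), and the bound follows. ∎

## 4 Encoding

All our constructions refuse to end a play that has broken the rules of $G$. A departure from $G$ then becomes a failure of well-formedness.

Call a GD $H$ *guarded* if:

- it has the players and move domain of $G$, and its fluents include $\beta$;
- its initial state, restricted to $\beta$, is that of $G$;
- it contains the rules $G_L$;
- each state $X$ has the goal values of $X\cap\beta$ in $G$;
- $X$ is terminal iff $X\cap\beta$ is terminal in $G$ and an auxiliary atom $alarm$ is false in $X$.

To obtain the last two conditions, rename $terminal$ to a new atom $over$ throughout $G_R$, and add $terminal\leftarrow over,\ not\ alarm$.

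A step from $X$ to $X'$ under $A$ is *wrong* if some move of $A$ is illegal in $G$ at $X\cap\beta$, or if $X'\cap\beta\ne u(A,X\cap\beta)$. Here $u$ is the successor function of $G$. A valid sequence is *clean* if it has no wrong step and no state in which $alarm$ holds.

**Lemma 2.** *A guarded GD implements $G$ if all its valid sequences are clean. If it is well-formed, it suffices that its terminating sequences are clean.*

*Proof.* Use induction on the number of steps. Suppose the same joint actions lead to $X$ in $H$ and to $X\cap\beta$ in $G$. The goal values agree. As $alarm$ is false, both states are terminal or neither is.

If neither is, each joint action legal in $G$ is legal in $H$, since $H$ contains $G_L$. Each joint action legal in $H$ gives a step that is not wrong, so it is legal in $G$ and has the matching successor.

For the second claim, every valid sequence of a well-formed GD is a prefix of a terminating one. ∎

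**Encoding by repetition.** If each rule has $s+1$ copies, an $s$-variant retains every rule. It can then err only by deriving too much. We detect this by a test that extra fluents cannot switch off.

**Theorem 4.** *Every well-formed $G$ has a $2t$-rigid, and hence $t$-self-repairing, implementation of size $\|G_R\|+O(tN)$.*

*Proof.* Add fluents $on$, $err$, $did_{p,a}$ for $(p,a)\in\gamma$, and $off_r$ for $r\in G_L\cup G_N$. All are initially false. For each possible head $h$, let $f_h=f$ if $h=next(f)$ with $f\in\beta$, and let $f_h=did_{p,a}$ if $h=legal(p,a)$. Let $B_h$ be the body consisting of $true(on)$, $true(f_h)$, and $true(off_r)$ for all rules $r$ of $G$ with head $h$.

Add the following rules, where $\bar l$ is the complement of $l$:
$$\begin{aligned}
&next(on). && next(did_{p,a})\leftarrow does(p,a).\\
&next(off_r)\leftarrow\bar l. &&\text{(for each literal $l$ in the body of $r$)}\\
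&next(err)\leftarrow B_h. && next(err)\leftarrow true(err).\\
&alarm\leftarrow B_h. && alarm\leftarrow true(err).
\end{aligned}$$
Guard the description and write every legal and next rule $2t+1$ times. The result $H$ has the stated size.

In $H$, no $B_h$ holds initially. After a step, $off_r$ holds iff $r$ did not fire, and $f_h$ holds only if some rule for $h$ fired. So no $B_h$ ever holds. No step is wrong either, and $H$ implements $G$ by Lemma 2.

A $2t$-variant contains every rule of $H$. A wrong step in it therefore uses an illegal move or sets a fluent of $\beta$ that $G$ would not set. In either case no rule of $G$ for the corresponding head $h$ fired, so $B_h$ holds afterwards. Once $alarm$ holds, $err$ holds in all later states. Thus every terminating sequence is clean, and Lemma 2 applies. ∎

**Encoding without repeating the next rules.** We now keep a single copy of $G_N$ and check each step by a fault-tolerant circuit.

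Call a Boolean function *$(M,\Delta)$-small* if it has a circuit with at most $M$ wires and depth at most $\Delta$, in which each input feeds one wire and each gate has at most two incoming and two outgoing wires. Gates may compute arbitrary functions.

**Lemma 3.** *Let $1\le w\le M$, let $\Delta,\tau\ge1$, and put $V=M+\tau w$. There is a circuit $C$ of fan-in two, size $\Delta V2^{O(\sqrt{\log V})}$ and depth $\Delta2^{O(\sqrt{\log V})}$. It has $w$ inputs, $Q>4\tau$ output gates, and parameter bits that are each read by one gate. For every $(M,\Delta)$-small function $g$ of $w$ bits, the parameters can be set so that:*

*(a) on every input $x$, all outputs equal $g(x)$;*

*(b) for every set $F$ of at most $\tau$ gates, there is a set of at least $3Q/4$ outputs that equal $g(x)$ for all $x$, whatever values the gates in $F$ take.*

The proof is in the Appendix. The order of quantifiers in (b) matters, because the same outputs must be correct at every step of a play.

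Restricted form does not let us run $C$ within one step, and we may not add steps. We therefore advance it by one layer per step, so that several checks are in progress at once. The terminal condition completes the unfinished ones.

**Theorem 5.** *Let $W=N+tv$. Every well-formed $G$ has a $2t$-rigid, and hence $t$-self-repairing, implementation $H$ of size*
$$\|G_R\|+(2t+1)\|G_L\|+W\,2^{O(\sqrt{\log W})}.$$
*The next rules of $H$ for the fluents in $\beta$ are exactly those of $G$, with no added copies. The fixed part of $H$ depends only on $G_R$, $N$ and $t$.*

The last statement shows that no backup of the legal or next rules is kept in the part that cannot be damaged.

*Proof.* (Circuit) Let $g(S,A,S')=1$ iff the step from $S$ to $S'$ under $A$ is wrong. This is a function of $w=2|\beta|+|\gamma|$ bits. Evaluating the rules by balanced trees, and distributing the inputs by trees of copy gates, shows that $g$ is $(cN,c\log N)$-small for an absolute constant $c$. Apply Lemma 3 with $\tau=4t$, so that $V=O(W)$.

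Replace wires by separate chains of copy gates, so that the gates form layers $1,\dots,D$ with all outputs in layer $D$. We arrange that a gate in layer $j$ reads only:

- gates in layer $j-1$;
- bits of $S$ and $A$, if $j=1$;
- bits of $S'$, if $j=2$;
- parameters, if $j\ge2$.

Here $D=2^{O(\sqrt{\log W})}$, and the size grows by a factor $O(D)$. A faulty copy gate or parameter acts on $C$ through one original gate, so it counts as one fault in (b).

(Rules) The GD $H$ is guarded and contains $G_N$ once and $G_L$ $2t+1$ times. It has the following new fluents, all initially false.

1. Each parameter $\pi$ is a fluent. The fact $next(\pi)$ is present iff the parameter is set to 1.
2. Each gate is a fluent, whose next rules form a DNF for the gate. These rules read $A$ through $does$. They read gates, parameters, and bits of $S$ or $S'$ through $true$.
3. Each output $o$ has a *latch* with fluents $tick_{o,1},\dots,tick_{o,D},err_o$ and rules

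$$\begin{aligned}
&next(tick_{o,1}). && next(tick_{o,j+1})\leftarrow true(tick_{o,j}).\\
&next(err_o)\leftarrow true(err_o). && next(err_o)\leftarrow true(o),\ true(tick_{o,D}).
\end{aligned}$$

To define $alarm$ in a state $X$, start from $X$ and simulate the gate and latch rules for $D$ steps. During the simulation, keep the parameters and the fluents of $\beta$ unchanged, and take all $does$ atoms to be false. Then $alarm$ holds iff more than $Q/2$ of the $err_o$ are true at the end.

This is expressed in the fixed part by $D$ acyclic copies of those rules over auxiliary atoms, followed by a majority circuit of linear size. These rules do not depend on the parameter settings. The claims about the size and form of $H$ follow.

(Correctness) Let $H'$ be a $2t$-variant of $H$, possibly $H$ itself. It contains $G_L$ and is therefore guarded. Let $X_0,\dots,X_k$ be a valid sequence of $H'$. We claim that
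$$alarm\text{ holds in }X_k\iff\text{some step of the sequence is wrong.}\tag{1}$$

Call a fluent *damaged* if a next rule for it was removed or inserted. At most $4t=\tau$ fluents are damaged. Extend the sequence by the simulated states $X_{k+1},\dots,X_{k+D}$. Undamaged gate and latch fluents obey their original rules at every step, real or simulated. If $k\ge1$, undamaged parameters have their intended values in $X_1,\dots,X_{k+D}$.

Fix $0\le i<k$, and give each gate of layer $j$ its value in $X_{i+j}$. Layer 1 reads $X_i\cap\beta$ and the joint action taken there. Layer 2 reads $X_{i+1}\cap\beta$. These values therefore form an evaluation of $C$ on the step from $X_i$ to $X_{i+1}$. Its faults lie in a set of at most $\tau$ gates that does not depend on $i$. Damage to fluents of $\beta$ affects only which step is being checked.

By Lemma 3(b), at least $3Q/4-\tau>Q/2$ outputs are correct for every $i$ and have an undamaged latch. Let $o$ be one of them. Then $tick_{o,D}\in X_j$ iff $j\ge D$. So $err_o\in X_{k+D}$ iff $o\in X_{i+D}$ for some $0\le i<k$, that is, iff some step is wrong. These outputs form a majority, which proves (1).

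In $H$ no step is wrong, so by (1) all valid sequences are clean. In $H'$, a terminating sequence ends with $alarm$ false. By (1) it has no wrong step, and by (1) applied to its prefixes it is clean. Lemma 2 now shows that $H$ implements $G$ and is $2t$-rigid. ∎

For example, suppose $v$ and $\|G_L\|$ are $O(\sqrt N)$. This is the case for placement games written with one frame rule for each pair of a move and a cell. For $t=\sqrt N$, Theorem 5 adds size $N^{1+o(1)}$, where repetition adds $\Theta(N^{3/2})$.

**Encoding with few fluents.** If size is unrestricted, Theorem 3(a) is tight up to a constant factor.

**Theorem 6.** *Every well-formed GD with $m$ fluents has a $2t$-rigid implementation, possibly of exponential size, with $2\lceil\log_2(\min(2t,m)+1)\rceil+1$ new fluents.*

The proof is in the Appendix. By Theorem 3(b), so few fluents cannot in general be combined with polynomial size.

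## 5 Case Study

Particular games can be much cheaper to protect. We show that Tic-Tac-Toe needs no new fluents.

**Instance description.** The standard GD has fluents $cell(i,j,c)$ for $c\in\{x,o,b\}$, together with $control(x)$ and $control(o)$. They form ten groups, one for each cell and one for control. Every reachable state contains exactly one fluent of each group. Each of the 18 marking moves has one legal rule with two literals. Each of the two $noop$ moves has one legal rule with one literal.

**Guarding the description.** Let $alarm$ hold when two fluents of one group are true. Consider the following bodies:

- the 28 bodies $true(f),\ true(f')$, for distinct $f,f'$ in one group;
- the 38 bodies $does(p,a),\ \bar l$, for $l$ in the legal rule of $(p,a)$.

For each body, add two rules, with heads $next(control(x))$ and $next(control(o))$. None of these 132 rules fires in a play of Tic-Tac-Toe, so the guarded GD implements the game.

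Now insert arbitrary legal and next rules, and consider the first wrong step of a valid sequence. It starts from a reachable non-terminal state of Tic-Tac-Toe. If it uses an illegal move, both control fluents become true. Otherwise it leads to a strict superset of a reachable state. In both cases $alarm$ holds, and the added rules keep it true.

So all terminating sequences are clean. By Lemmas 1 and 2, writing each legal and next rule $2t+1$ times gives a $t$-self-repairing description.

**The unwanted repairs.** He et al. delete $next(control(x))\leftarrow true(control(o))$. They report two unwanted replacements: the fact $next(control(x))$, and the rule
$$next(control(x))\leftarrow not\ does(x,mark(1,1)).$$
They exclude each by a further GTL requirement.

With either replacement, both control fluents hold after $x$ opens at $(1,2)$. In the guarded GD that play can never end. Well-formedness alone therefore rejects both replacements, even with a single copy of each rule.

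## 6 Conclusion

Whether minimal repair recovers a game depends on how the game is written. Some descriptions need exponentially many temporal requirements. Yet every well-formed game in restricted form has a description for which well-formedness suffices after bounded damage to the legal and next rules, and this does not require repeating the next rules.

The guarantee protects a description that was once correct, and it assumes that the fixed part stays intact. Theorem 5 is asymptotic, and at ordinary sizes Theorem 4 is the practical choice. Two questions remain open: whether the term $t\|G_L\|$ is needed when $\|G_L\|$ is much larger than $v$, and whether the factor $2^{O(\sqrt{\log W})}$ can be made constant.

## A Proofs of Theorems

### Proof of Lemma 3

The method follows Spielman (1996) and Anshu et al. (2026).

**Parameters.** Let $\ell=7+\lceil\sqrt{\log_2V}\rceil$, $\kappa=2^\ell$ and $q=8\kappa$. Let $\mathbb F$ be the field with $q$ elements, and let $K\subseteq\mathbb F$ be an additive subgroup of size $\kappa$.

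Let $d$ be least with $(\kappa/64)^d\ge4\kappa V$. Then $d=O(\sqrt{\log V})$ and
$$q^d=512^d(\kappa/64)^d=V2^{O(\sqrt{\log V})}.$$
Let $e\ge1$ be least with $\kappa^e\ge w$. Since $\kappa^e\le\kappa w$, we have $\kappa^{d-e}\ge4\cdot64^d\tau$. In particular $d>e$. Put $\eta=\tau/q^{d-e}$ and $\delta=8^{-d}/4$. Then
$$8^d\eta\le\delta,\qquad \kappa^d\ge2M,\qquad q^d>4\tau.$$

**A hypercube program.** View $K^d$ as a Boolean hypercube of dimension $h=\ell d$. The program keeps a table $T:K^d\to\{0,1\}$. Initially, $T(z)$ is the input bit indexed by the first $e$ coordinates of $z$, or 0 if there is none. A *round* in the direction of a basis vector $b$ replaces $T(z)$ by
$$C_0(z)+C_1(z)T(z)+C_2(z)T(z+b)+C_3(z)T(z)T(z+b),\tag{2}$$
computed modulo 2. By choosing the Boolean tables $C_i$, each node can apply any function to its own bit and its neighbour's.

Any permutation of the table can be performed by $2h-1$ rounds of swaps, in the directions $1,\dots,h,\dots,1$ (Beneš 1965). We evaluate the circuit for $g$ level by level, keeping each live wire at its own node.

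For each level, permute the table so that the inputs of each gate lie on a separate edge in direction 1, with all other live wires elsewhere. There is room because $\kappa^d\ge2M$. One round then writes each gate's value at both ends of its edge. After the last level, $h$ rounds copy $g(x)$ to every node.

This takes $O(\Delta h)$ rounds. After padding the circuit to $\Delta$ levels, only the tables $C_i$ depend on $g$.

**The circuit.** For a table $T$, let $\hat T:\mathbb F^d\to\mathbb F$ be its unique polynomial extension of degree below $\kappa$ in each variable. The circuit $C$ computes these extensions using disjoint *blocks* of gates.

- *Input blocks.* The initial $\hat T$ depends only on the first $e$ coordinates. For each value of the other coordinates, a separate block computes its $q^e$ entries from $x$, interpolating along one axis at a time.
- *Point blocks.* In each round, one block for each $z\in\mathbb F^d$ evaluates (2) on the extensions. The bits of the $\hat C_i(z)$ are the parameters, each entering through its own copy gate. The resulting polynomial has degree below $3\kappa$ in each variable, and agrees with the new table on $K^d$.
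- *Line blocks.* Each round continues with passes $i=1,\dots,d$. Pass $i$ has one block for each line parallel to axis $i$. The block finds the polynomial of degree below $3\kappa$ that differs from the line's entries in at most $q/4$ places. It outputs the values of the polynomial of degree below $\kappa$ that agrees with it on $K$. If decoding fails, it outputs zeros.

Distinct polynomials of degree below $3\kappa$ differ in more than $5\kappa>q/2$ places. So this is unique decoding of a Reed–Solomon code, and a line block has size $q^{O(1)}$.

Without faults, pass $i$ reduces the polynomial modulo $\prod_{a\in K}(z_i-a)$. The $d$ passes therefore produce the extension of the new table. The final extension is the constant $g(x)$. We copy one suitable bit of each of its $Q=q^d$ entries to an output gate, counted as part of the block that writes the entry. This proves (a).

The size is $O(\Delta hd)\,q^{d+O(1)}$ and the depth is $O(\Delta hd)\,q^{O(1)}$, as required.

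**Faults.** Call a block *faulty* if it contains a gate of $F$. Each block writes at most $q^e$ entries. So the sets of entries written by faulty blocks have densities in $\mathbb F^d$ that sum to at most $\eta$.

We show that, between rounds, the incorrect entries lie in a set of density at most $\delta$ that depends only on $F$. This holds initially, since $\eta\le\delta$.

Suppose it holds before a round. After the point blocks, the incorrect entries lie in a set $E_0$ made of the old set, its translate by $b$, and the faulty points. Its density is at most $2\delta+\eta<8^{-d}$.

For $E\subseteq\mathbb F^d$, let $\Lambda_i(E)$ be the union of the lines parallel to axis $i$ that have more than $q/8$ points in $E$. Its density is at most 8 times that of $E$. Let $L_i$ be the union of the lines with faulty blocks in pass $i$. Define $Y_0=\emptyset$ and
$$E_i=\Lambda_i(E_{i-1}),\qquad Y_i=\Lambda_i(Y_{i-1})\cup L_i.$$

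By induction, the incorrect entries after pass $i$ lie in $E_i\cup Y_i$. Indeed, a line outside this set has at most $q/4$ incorrect entries before the pass, and its block is not faulty.

Also by induction, membership in $E_i$ does not depend on the first $i$ coordinates. So $E_d$ is either empty or all of $\mathbb F^d$. Its density is below $8^d\cdot8^{-d}=1$, so it is empty. The set $Y_d$ depends only on $F$ and has density at most $8^d\eta\le\delta$.

This completes the induction over rounds. Since $\delta\le1/4$, statement (b) follows. ∎

### Proof of Theorem 6

Let $\mu=\min(2t,m)+1$. Encode each residue modulo $\mu$ in binary, with two fluents for each bit, of which exactly one is true. Add one more fluent $err$. For $S\subseteq\beta$, let $S^*$ be $S$ together with the code of $|S|\bmod\mu$. Call the states $S^*$ *proper*.

The initial state is $S_0^*$, where $S_0$ is that of $G$. The atom $alarm$ holds exactly in the improper states. The legal rules are those of $G$.

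The next rules list the following transition function, using bodies that specify the whole state and joint action. From $S^*$, a joint action $A$ that is legal in $G$ at $S$ leads to $u(A,S)^*$. Every other pair of a state and a joint action leads to $\{err\}$.

Guard the description and write each legal and next rule $2t+1$ times. All valid sequences are clean, so the result implements $G$.

In a $2t$-variant, each successor consists of the listed successor and at most $2t$ further fluents. Illegal moves and improper states therefore lead to states that contain $err$, which are improper.

Suppose the listed successor is $S^*$ and the actual one is a proper state $T^*\supseteq S^*$. All codes have the same number of fluents, so the two codes are equal. Hence $\mu$ divides $|T|-|S|$. As $S\subseteq T$ and $|T|-|S|<\mu$, we get $T=S$.

Thus every wrong step leads to an improper state, and an improper state has only improper successors. All terminating sequences are clean, and Lemma 2 shows that the implementation is $2t$-rigid. ∎
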